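\documentclass[10pt,leqno]{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nf}[1]{\lVert #1\rVert_F}
\newcommand{\nn}[1]{\lVert #1\rVert_*}
\newcommand{\no}[1]{\lVert #1\rVert_2}
\newcommand{\ui}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\msign}{msign}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\im}{Im}
\title{The Maximal Length of the Polar Direction along a Matrix Line}
\author{Claude}
\date{Autonomous unpublished manuscript}
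\begin{document}
\maketitle

\begin{abstract}
We determine how far the polar factor $\msign(G+\lambda\Theta)$ can travel
as the multiplier $\lambda$ runs over the real line. For real $m\times n$
matrices with $q=\min(m,n)$ and $\rank\Theta=r$, the supremum of its total
variation is exactly $\frac{\pi\nu}{2}r(2q-r-1)+cr$ in every normalized
unitarily invariant norm. Here $\nu$ is the norm of a rank-two orthogonal
projector, $c=2$ for square matrices, and $c=\pi$ otherwise. No spectral gap
is assumed, and the jumps at rank-deficient matrices are counted. The upper
bound comes from a harmonic majorant for each exterior power of the line
and extends to matrix polynomials. Graded tridiagonal lines approach it.
The same constant is sharp for the optimal direction in the spectral ball
under one linear constraint, as the level of that constraint varies. Every
monotone spectral smoothing has a worst-case length between this constant
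and twice it. For pseudo-Huber smoothing of nonsquare matrices the constant
is unchanged.
\end{abstract}

\noindent\textbf{Key words.} polar decomposition, matrix sign function,
total variation, nuclear norm minimization, spectral smoothing, compound
matrices

\smallskip
\noindent\textbf{AMS subject classifications.} 15A23, 15A60, 15A75, 47A55, 90C25

\section{Introduction}
A multiplier search monitors one monotone number, while the matrix it is
meant to deliver moves along a curve. We ask how long this curve can be,
and obtain the exact answer in terms of the matrix size and the rank of the
constraint.

\paragraph{The polar path.}
Fix $G,\Theta\in\R^{m\times n}$ and put $q=\min(m,n)$ and
$r=\rank\Theta\ge1$. We write $\no{\cdot}$, $\nf{\cdot}$, $\nn{\cdot}$ for
the operator, Frobenius, and nuclear norms, and $\ip XY=\tr(X^TY)$.
If $X=U\Sigma V^T$ is a compact singular value decomposition, its polar
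factor is $\msign X=UV^T$, with $\msign0=0$. Set
\begin{equation}\label{eq:path}
 \Phi(\lambda)=\msign(G+\lambda\Theta),\qquad
 h(\lambda)=\ip{\Theta}{\Phi(\lambda)}.
\end{equation}
The residual $h$ is nondecreasing, since it is a subgradient of
$\lambda\mapsto\nn{G+\lambda\Theta}$. At a zero of $h$, the matrix
$\Phi(\lambda)$ maximizes $\ip GX$ subject to $\no X\le1$ and
$\ip\Theta X=0$. The spectral sphere optimizer~\cite{xie} finds its update
by bisection on $h$, with $r=1$.

Wang, Zhang, and Xu~\cite{wzx} study this problem near a rank-deficient
boundary minimizer. They show that a smoothed direction can converge more
slowly than its multiplier, and that a normal $\Theta$ of rank at most two
prevents this. Their results are local, with constants depending on the
data. We consider the global counterpart: \emph{what is the largest possible
length of $\Phi$, and how much does a low-rank normal reduce it?}

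\paragraph{Why the speed does not bound the length.}
For diagonal data, $\Phi$ changes $r$ signs and its length is at most $2r$.
In general it also rotates, and it can do so arbitrarily fast. Take
\begin{equation}\label{eq:example}
 G=\begin{pmatrix}0&\varepsilon\\ \varepsilon&\varepsilon^2\end{pmatrix},
 \qquad \Theta=\diag(1,0),\qquad \varepsilon>0 .
\end{equation}
Then $\Phi(\lambda)=I$ for $\lambda>1$, whereas
\[
 \Phi(\lambda)=
 \begin{pmatrix}\cos\vartheta&\sin\vartheta\\
                \sin\vartheta&-\cos\vartheta\end{pmatrix},
 \qquad \vartheta=\arg(\lambda-\varepsilon^2+2\ii\varepsilon)
 \qquad(\lambda<1).
\]
The angular speed reaches $1/(2\varepsilon)$. Nevertheless, the total angle
is only $\pi-2\arctan\varepsilon$. A uniform length bound must therefore
limit how often fast rotations can recur.

\paragraph{The extremal length.}
Measure length in a unitarily invariant norm $\ui{\cdot}$, normalized to
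equal one on rank-one orthogonal projectors, and put $\nu=\ui{I_2}$. Thus
$\nu=1,\sqrt2,2$ for the operator, Frobenius, and nuclear norms. We prove
that the supremum of the length of $\Phi$, including its jumps, is
\begin{equation}\label{eq:L}
 L=\frac{\pi\nu}{2}\,r(2q-r-1)+c\,r,\qquad
 c=\begin{cases}2,&m=n,\\ \pi,&m\ne n.\end{cases}
\end{equation}
For nonsquare matrices in the nuclear norm this is $\pi r(2q-r)$.
With a rank-one normal, the direction can make $q-1$ planar half-turns and
one further reversal, and no such line does more in total. The line
\eqref{eq:example}, of length $\nu(\pi-2\arctan\varepsilon)+2$, is the
case $q=2$.

\paragraph{Contributions.}
For arbitrary real rectangular matrix lines:
\begin{enumerate}
\item Sections~\ref{sec:local}--\ref{sec:upper} bound the length by $L$,
as a case of an inequality for matrix polynomials.
\item Section~\ref{sec:sharp} shows that $L$ is sharp for every $m,n,r$ and
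every norm, using one family of lines.
\item Sections~\ref{sec:smooth}--\ref{sec:app} carry the bound over to
smoothed directions and to exact optimal directions. They also give the
sharp logarithmic growth of the pseudo-Huber length when the dimension is
unrestricted.
\end{enumerate}

\paragraph{Relation to existing analysis.}
Condition numbers and perturbation bounds for the polar
factor~\cite{kl,li,mathias} contain reciprocals of the smallest singular
values. Length estimates for paths of spectral projectors~\cite{ms} assume
a spectral gap. Integral geometry bounds the length of a semialgebraic curve
through its degree~\cite{yc}. However, the polynomial equations for the
polar factor admit all $2^q$ choices of signs of the singular values, so a
direct degree count is exponential. The closest gap-free result is Spijker's
lemma~\cite{spijker} in the spherical form of Wegert and
Trefethen~\cite{wt}: a rational function of order $d$ maps a circle to a
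curve of length at most $2\pi d$ on the Riemann sphere. The polar factor is
not rational in $\lambda$, and we know of no earlier analogue for it.

Several ideas in the proof are borrowed. Bounding a derivative by the normal
derivative of a potential is the standard route to Bernstein inequalities;
see Baran~\cite{baran}. The determinant in \eqref{eq:ptop} is modeled on the
special Lagrangian calibration of Harvey and Lawson~\cite{hl}.
Lemma~\ref{lem:rotation} was suggested by the stochastic ordering of
determinantal measures~\cite{bbl,lyons}, and the coupling in its proof is a
case of Efron's theorem~\cite{efron}. We prove the forms needed here.
The logarithmic divergence in Section~\ref{sec:log} is a known feature of
smoothed spectral projections~\cite{pushnitski}, going back to an example of
Krein~\cite{krein}. We determine its worst-case coefficient for path length;
Appendix~\ref{app:log} contains the lower bound.

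\section{The velocity and the jumps of the polar factor}\label{sec:local}
We first split the motion into a rotation, a drift of the row and column
spaces, and jumps. We allow matrix polynomials throughout, because a
quadratic one is needed for smoothing.

\subsection{Norms, variation, and compound matrices}
Let $g$ be a symmetric gauge function on finitely supported sequences with
$g(1,0,\ldots)=1$. For a matrix of any size, put
$\ui X=g(\sigma_1(X),\sigma_2(X),\ldots)$. Then
$\no X\le\ui X\le\nn X$, multiplication by a contraction does not increase
$\ui X$, and $\nu=g(1,1,0,\ldots)\in[1,2]$. The length, or variation, of a
matrix function $F$ on an interval $J$ is
\[
 \Var_JF=\sup\sum_{i=1}^N\ui{F(t_i)-F(t_{i-1})},
\]
taken over all $t_0<\cdots<t_N$ in $J$. We omit $J$ when it is the whole
domain. Variation is lower semicontinuous under pointwise convergence.

The compound matrix $\wedge^kX$ consists of the $k\times k$ minors of $X$,
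indexed by $k$-element sets. By the Cauchy--Binet formula,
$\wedge^k(XY)=\wedge^kX\,\wedge^kY$. Hence
\[
 \nn{\wedge^kX}=E_k(\sigma(X)),\qquad
 E_k(\sigma)=\sum_{|\alpha|=k}\sigma_\alpha,\qquad
 \sigma_\alpha=\prod_{i\in\alpha}\sigma_i .
\]
For a real skew-symmetric $\Omega$, its additive compound $\Omega^{[k]}$ is
the real skew-symmetric matrix with
$\wedge^k(e^{s\Omega})=\exp(s\Omega^{[k]})$ for all $s$.
We write $|X|=(X^TX)^{1/2}$, so that $(\msign X)^TX=|X|$.

Let the columns of $U_0,V_0$ be orthonormal bases of $\ker X^T,\ker X$.
The subgradients of the nuclear norm at $X$ are the contractions $Y$ with
$\ip YX=\nn X$. By~\cite{watson}, they are exactly the matrices
\begin{equation}\label{eq:subgrad}
 \msign X+U_0WV_0^T,\qquad \no W\le1 .
\end{equation}

\subsection{Regular and exceptional points}
Let $A(\lambda)$ be a nonzero real $m\times n$ matrix polynomial, and put
$\Phi=\msign A$. Define
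\[
 \rho=\max_{t\in\R}\rank A(t),\qquad j(t)=\rho-\rank A(t).
\]
A real point $t$ is \emph{regular} if $j(t)=0$ and \emph{exceptional}
otherwise. There are finitely many exceptional points. Near a regular point
the positive spectrum of $A^TA$ stays away from zero, so $\Phi$ is analytic.

At a regular point $t$, choose constant orthonormal bases in which
\begin{equation}\label{eq:blocks}
 A(s)=\begin{pmatrix}A_{++}(s)&A_{+0}(s)\\A_{0+}(s)&A_{00}(s)\end{pmatrix},
 \qquad
 A(t)=\begin{pmatrix}\Sigma&0\\0&0\end{pmatrix},
\end{equation}
where $\Sigma=\diag(\sigma_1,\ldots,\sigma_\rho)$ is positive definite.
Blocks may be empty.

\begin{lemma}[Velocity]\label{lem:velocity}
In the coordinates \eqref{eq:blocks},
\[
 \Phi'(t)=\begin{pmatrix}\Omega&N_R\\N_L&0\end{pmatrix},\qquad
 N_L=A_{0+}'(t)\Sigma^{-1},\qquad N_R=\Sigma^{-1}A_{+0}'(t),
\]
where $\Omega$ is skew-symmetric and $S=A_{++}'(t)-\Omega\Sigma$ is
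symmetric. Moreover,
\begin{equation}\label{eq:speed}
 \ui{\Phi'(t)}\le\tfrac\nu2\nn\Omega+\nn{N_L}+\nn{N_R}.
\end{equation}
\end{lemma}
\begin{proof}
Differentiate $\Phi=\Phi\Phi^T\Phi$ at $\Phi(t)=\diag(I_\rho,0)$.
This shows that the leading block of $\Phi'(t)$ is skew-symmetric and that
the trailing block is zero. The matrices $\Phi^TA$ and $A\Phi^T$ are
symmetric, and so are their derivatives
\[
 \begin{pmatrix}A_{++}'-\Omega\Sigma&A_{+0}'\\N_R^T\Sigma&0\end{pmatrix},
 \qquad
 \begin{pmatrix}A_{++}'-\Sigma\Omega&\Sigma N_L^T\\A_{0+}'&0\end{pmatrix}.
\]
This gives the block formulas. The real normal form of $\Omega$ is a direct
sum of zero blocks and $2\times2$ blocks with singular values
$\omega_i,\omega_i$. Thus $\ui\Omega\le\nu\sum_i\omega_i=\frac\nu2\nn\Omega$,
and \eqref{eq:speed} follows from the triangle inequality.
\end{proof}
The three nuclear norms in \eqref{eq:speed} are independent of the bases and
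continuous on the regular set. For instance,
$\nn{N_L}=\nn{(I-\Phi\Phi^T)\Phi'}$. At an exceptional point the one-sided
limits $\Phi(t\pm)$ exist, because $\Phi$ is bounded and semialgebraic.

\begin{lemma}[Jumps]\label{lem:jumps}
At an exceptional point $t$, with null-space bases $U_0,V_0$ for $A(t)$,
\[
 \Phi(t\pm)=\Phi(t)+U_0W_\pm V_0^T,
\]
where $W_\pm$ are partial isometries of rank $j(t)$. The polynomial
$\wedge^\rho A$ vanishes at $t$ to order at least $j(t)$.
\end{lemma}
\begin{proof}
By continuity, each limit is a partial isometry of rank $\rho$ whose pairing
with $A(t)$ is $\nn{A(t)}$. Formula \eqref{eq:subgrad} gives the first
assertion. Singular values are locally Lipschitz in $s$, and $j(t)$ of the
first $\rho$ vanish at $t$. Their product $\nn{\wedge^\rho A(s)}$ is
therefore $O(|s-t|^{j(t)})$.
\end{proof}
Each of the two half-jumps at $t$ has norm at most $j(t)$. Consequently
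\begin{equation}\label{eq:ell}
 \Var\Phi\le\ell(A):=\int_\R\ui{\Phi'(t)}\,dt+2\sum_{t}j(t).
\end{equation}

\section{The winding mechanism}\label{sec:mechanism}
We will compare the velocity with the rate of change of the argument of a
scalar polynomial. The polynomial depends on the point under examination,
so we cannot simply count its zeros. The first lemma handles all these
polynomials at once. The second recovers the whole rotation speed from its
exterior powers.

\subsection{Polynomials that touch a norm}
Let $M$ be a real matrix polynomial. A complex polynomial $p$
\emph{touches $M$ at $t\in\R$} if
\[
 |p(s)|\le\nn{M(s)}\quad(s\in\R),\qquad |p(t)|=\nn{M(t)}>0 .
\]
A zero of $M$ means a common zero of all its entries.

\begin{lemma}[A common winding bound]\label{lem:winding}
Suppose $M\ne0$ has degree at most $d$ and has $z$ real zeros, counted with
multiplicity. There is a measurable $\beta:\R\to[0,\infty]$ such that
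$\int_\R\beta\le\pi(d-z)$ and
\[
 \left|\im\frac{p'(t)}{p(t)}\right|\le\beta(t)
 \qquad\text{whenever $p$ touches $M$ at $t$.}
\]
\end{lemma}
\begin{proof}
Every touching polynomial vanishes at the real zeros of $M$ to at least the
same order. Dividing both by the corresponding real factor leaves
$\im(p'/p)$ unchanged. We may thus assume that $z=0$ and that $d$ is the
exact degree of $M$. Then
\[
 u(\theta)=\log\big(|\cos\theta|^d\,\nn{M(\tan\theta)}\big)
\]
extends to a continuous $\pi$-periodic function. Let $v$ be harmonic in the
unit disk with boundary values $v(e^{2\ii\theta})=u(\theta)$. For $y>0$, set
\[
 F_y(\theta)=d+\frac{v(e^{-2y}e^{2\ii\theta})-u(\theta)}{y}.
\]
The mean value property gives
\begin{equation}\label{eq:mean}
 \int_{-\pi/2}^{\pi/2}F_y(\theta)\,d\theta=\pi d .
\end{equation}

Let $p$ touch $M$ at $t=\tan\theta_0$. Its growth forces $\deg p\le d$.
After conjugating its coefficients if necessary, assume
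$\im(p'(t)/p(t))\le0$. Put $P(\theta)=\cos^d\theta\;p(\tan\theta)$.
Then $e^{\ii d\theta}P(\theta)=Q(e^{2\ii\theta})$ for a polynomial $Q$ of
degree at most $d$. We have $\log|Q|\le v$ on the unit circle, and hence in
the disk by subharmonicity. Equality holds at $e^{2\ii\theta_0}$. Therefore
\[
 \begin{aligned}
 v(e^{-2y}e^{2\ii\theta_0})
 &\ge-dy+\log|P(\theta_0+\ii y)|\\
 &=-dy+u(\theta_0)-y\,\im\frac{P'(\theta_0)}{P(\theta_0)}+O(y^2).
 \end{aligned}
\]
The remainder is uniform in $p$ and $\theta_0$. Indeed, the coefficients of
$Q$ are bounded by $e^{\max u}$, while $|P(\theta_0)|\ge e^{\min u}$.
On the real axis, $\im(P'/P)=\sec^2\theta\,\im(p'/p)$. Thus there is a
constant $K_0$ such that, for all sufficiently small $y$,
\begin{equation}\label{eq:Fy}
 F_y(\theta_0)\ge
 \sec^2\theta_0\left|\im\frac{p'(t)}{p(t)}\right|-K_0y .
\end{equation}
The polynomial $s\mapsto\ip{\msign M(t)}{M(s)}$ touches $M$ at $t$, so
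$F_y\ge-K_0y$ everywhere. Define
$\beta(\tan\theta)=\cos^2\theta\,\liminf_{N\to\infty}F_{1/N}(\theta)$.
The pointwise assertion follows from \eqref{eq:Fy}. The integral bound
follows from \eqref{eq:mean} and Fatou's lemma.
\end{proof}

\subsection{Why the exterior powers detect every rotation}
The $k$th exterior power will measure an average of the diagonal entries of
$|\Omega^{[k]}|$, weighted by products of singular values. One such average
can miss almost all of $\Omega$. Their sum cannot, whatever the weights.

\begin{lemma}[Rotation and compound averages]\label{lem:rotation}
Let $\Omega\in\R^{\rho\times\rho}$ be skew-symmetric and let
$\sigma_1,\ldots,\sigma_\rho>0$. Then
\begin{equation}\label{eq:rotation}
 \tfrac12\nn\Omega\le\sum_{k=1}^{\rho-1}\sum_{|\alpha|=k}
 \frac{\sigma_\alpha}{E_k(\sigma)}\,|\Omega^{[k]}|_{\alpha\alpha}.
\end{equation}
\end{lemma}
\begin{proof}
\emph{Consecutive principal minors.}
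Write $w_k$ for the leading principal minor of order $k$ of a real
contraction $W$, with $w_0=1$. We claim that
\begin{equation}\label{eq:minors}
 w_k+w_{k-1}-W_{kk}\le1 .
\end{equation}
Passing to the leading block, assume that $W$ has order $k$. Write
$W=U\diag(x)V^T$ with $U,V$ orthogonal and $x\in[-1,1]^k$. By the
Cauchy--Binet formula, the left side of \eqref{eq:minors} is affine in each
$x_i$. It is thus largest at a vertex of the cube, where $W$ is orthogonal.
The cofactor formula then gives $w_{k-1}=w_kW_{kk}$. The left side equals
$1$ if $w_k=1$, and $-1-2W_{kk}\le1$ if $w_k=-1$. This proves the claim.

Rewrite \eqref{eq:minors} as $1-W_{kk}\le(1-w_k)+(1-w_{k-1})$.
For $W\in SO(\rho)$ we have $w_\rho=1$, and summation gives
\begin{equation}\label{eq:chain}
 \tr(I-W)\le2\sum_{k=1}^{\rho-1}\big(1-\det W_{\alpha_k\alpha_k}\big),
\end{equation}
where $\alpha_k$ consists of the first $k$ indices in any ordering of
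$\{1,\ldots,\rho\}$.

\emph{A random ordering.}
There is a random ordering such that
\begin{equation}\label{eq:law}
 \Pr(\alpha_k=\alpha)=\sigma_\alpha/E_k(\sigma)
 \qquad(|\alpha|=k,\ 0\le k\le\rho).
\end{equation}
We construct it by induction, the case $\rho=1$ being trivial. Let
$\widehat E_k=E_k(\sigma_1,\ldots,\sigma_{\rho-1})$, with
$\widehat E_{-1}=\widehat E_\rho=0$, and put
\[
 \gamma_k=\frac{\sigma_\rho\widehat E_{k-1}}
               {\widehat E_k+\sigma_\rho\widehat E_{k-1}}
 \qquad(0\le k\le\rho).
\]
The denominator is $E_k(\sigma)$. Newton's inequalities imply
$\widehat E_k^2\ge\widehat E_{k-1}\widehat E_{k+1}$, so
$0=\gamma_0\le\gamma_1\le\cdots\le\gamma_\rho=1$. Take the random ordering
of the first $\rho-1$ indices. Insert $\rho$ at an independent position that
is at most $k$ with probability $\gamma_k$. A $k$-element set containing
$\rho$ then has probability
$\gamma_k\sigma_{\alpha\setminus\{\rho\}}/\widehat E_{k-1}$. Any other has
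probability $(1-\gamma_k)\sigma_\alpha/\widehat E_k$. Both agree with
\eqref{eq:law}.

\emph{Passing to the generator.}
Apply \eqref{eq:chain} to $W=e^{s\Omega}$ and average over the ordering:
\begin{equation}\label{eq:average}
 \tr(I-e^{s\Omega})\le2\sum_{k=1}^{\rho-1}\sum_{|\alpha|=k}
 \frac{\sigma_\alpha}{E_k(\sigma)}
 \big(I-\exp(s\Omega^{[k]})\big)_{\alpha\alpha}.
\end{equation}
For a real skew-symmetric $K$, the symmetric part of $e^{sK}$ is
$\cos(s|K|)$. Since $\frac2\pi\int_0^\infty(1-\cos sx)s^{-2}\,ds=|x|$,
every diagonal entry satisfies
\[
 \frac2\pi\int_0^\infty(I-e^{sK})_{ii}\,\frac{ds}{s^2}=|K|_{ii}.
\]
Integrating \eqref{eq:average} against $ds/(\pi s^2)$ proves
\eqref{eq:rotation}.
\end{proof}

\section{The length bound}\label{sec:upper}
It remains to find touching polynomials whose arguments record the blocks
of the velocity.

\paragraph{How the constant arises.}
The $k\times k$ minors of $G+\lambda\Theta$ have degree at most $\min(k,r)$,
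since the coefficient of $\lambda^i$ is a combination of $i\times i$ minors
of $\Theta$. By Lemma~\ref{lem:winding}, each unit of degree pays for an
angle $\pi$. For $k<q$ this is a planar half-turn, of length $\pi\nu$, and
\begin{equation}\label{eq:count}
 \sum_{k=1}^{q-1}\min(k,r)=\tfrac12r(2q-r-1).
\end{equation}
The $r$ units at $k=q$ each pay for the reversal of one column. This is a
jump of length $2$ in a square matrix, and a semicircle of length $\pi$ when
an extra row is available.

\begin{theorem}[Length and degrees of minors]\label{thm:poly}
Let $A\ne0$ be a real $m\times n$ matrix polynomial whose $k\times k$ minors
have degree at most $d_k\ge0$, for $1\le k\le q$. With $c$ as in
\eqref{eq:L},
\begin{equation}\label{eq:poly}
 \Var(\msign A)\le\ell(A)\le\pi\nu\sum_{k=1}^{q-1}d_k+c\,d_q .
\end{equation}
The drift and the jumps alone satisfy
\begin{equation}\label{eq:drift}
 \int_\R\big(\nn{N_L}+\nn{N_R}\big)\,dt+\pi\sum_tj(t)\le\pi d_\rho .
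\end{equation}
\end{theorem}
\begin{proof}
For $1\le k\le\rho$, let $\beta_k$ be the function that
Lemma~\ref{lem:winding} assigns to $\wedge^kA$. Fix a regular point $t$ and
use the coordinates \eqref{eq:blocks}. This change of bases preserves
$\nn{\wedge^kA(s)}$.

\emph{Rotation.}
For $k<\rho$, put $K=\Omega^{[k]}$ and $Y=\msign K$. The matrix $Y$ is a
skew-symmetric contraction. Define
\[
 p(s)=\tr\big(\wedge^kA_{++}(s)\big)+\ii\,\ip{Y}{\wedge^kA_{++}(s)} .
\]
For every real $\varphi$, the matrix $\cos\varphi\,I+\sin\varphi\,Y$ is a
contraction, since its Gram matrix is $\cos^2\varphi\,I+\sin^2\varphi\,Y^TY$.
Also, $\wedge^kA_{++}$ is a submatrix of $\wedge^kA$. Hence, for real $s$,
\[
 |p(s)|=\max_\varphi\ip{\cos\varphi\,I+\sin\varphi\,Y}{\wedge^kA_{++}(s)}
 \le\nn{\wedge^kA(s)} .
\]
Since $p(t)=E_k(\sigma)$, the polynomial $p$ touches $\wedge^kA$ at $t$.

Lemma~\ref{lem:velocity} gives
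$A_{++}(t+x)=e^{x\Omega}(\Sigma+xS)+O(x^2)$, and therefore
\[
 \wedge^kA_{++}(t+x)=e^{xK}\,\wedge^k(\Sigma+xS)+O(x^2).
\]
The second factor is symmetric, so its derivative is orthogonal to $Y$.
Thus $\im p'(t)=\ip{Y}{K\wedge^k\Sigma}=\tr(|K|\wedge^k\Sigma)$, and
\[
 \beta_k(t)\ge\im\frac{p'(t)}{p(t)}
 =\sum_{|\alpha|=k}\frac{\sigma_\alpha}{E_k(\sigma)}
   |\Omega^{[k]}|_{\alpha\alpha}.
\]
Lemma~\ref{lem:rotation} now yields
\begin{equation}\label{eq:rotbound}
 \tfrac12\nn\Omega\le\sum_{k=1}^{\rho-1}\beta_k(t).
\end{equation}

\emph{Drift.}
Put $Y_L=\msign N_L$ and $Y_R=\msign N_R$, and now take
\begin{equation}\label{eq:ptop}
 p(s)=\det\left[\begin{pmatrix}I_\rho&\ii Y_L^T\end{pmatrix}A(s)
      \begin{pmatrix}I_\rho\\ \ii Y_R^T\end{pmatrix}\right].
\end{equation}
For real $s$, write $A(s)=U\widetilde\Sigma V^T$, where $U,V$ have $\rho$
orthonormal columns and $\widetilde\Sigma$ is nonnegative diagonal. Split
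$U$ and $V$ after their first $\rho$ rows into $U_1,U_2$ and $V_1,V_2$. Then
\[
 p(s)=\det(U_1+\ii Y_L^TU_2)\,\det\widetilde\Sigma\,\det(V_1+\ii Y_RV_2).
\]
Because the blocks are real,
\[
 \nf{U_1+\ii Y_L^TU_2}^2=\nf{U_1}^2+\nf{Y_L^TU_2}^2\le\rho .
\]
The arithmetic--geometric mean inequality for the squared singular values
bounds the modulus of the first determinant by one. The same holds for the
third. Hence $|p(s)|\le\det\widetilde\Sigma=\nn{\wedge^\rho A(s)}$, with
equality at $s=t$. By Jacobi's formula,
\[
 \beta_\rho(t)\ge\im\frac{p'(t)}{p(t)}
 =\tr\Sigma^{-1}\big(Y_L^TA_{0+}'(t)+A_{+0}'(t)Y_R^T\big)
 =\nn{N_L}+\nn{N_R}.
\]
Lemma~\ref{lem:jumps} shows that $\wedge^\rho A$ has at least $\sum_tj(t)$
real zeros. Thus $\int\beta_\rho\le\pi(d_\rho-\sum_tj(t))$, which proves
\eqref{eq:drift}.

\emph{Summation.}
Equations \eqref{eq:speed}, \eqref{eq:ell}, and \eqref{eq:rotbound} give
\[
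 \ell(A)\le\pi\nu\sum_{k=1}^{\rho-1}d_k
 +\Big[\int_\R\big(\nn{N_L}+\nn{N_R}\big)\,dt+2\sum_tj(t)\Big].
\]
By \eqref{eq:drift}, the bracket is at most $\pi d_\rho$. This proves
\eqref{eq:poly} if $\rho<q$, since $\nu\ge1$, and also if $\rho=q$ and
$m\ne n$. If $\rho=m=n$, the blocks $N_L,N_R$ are empty, and
\eqref{eq:drift} bounds the bracket by $2d_q$.
\end{proof}

\section{When a line uses the whole bound}\label{sec:sharp}
We now extend example \eqref{eq:example} to every size and rank. Under
strong diagonal grading, the polar factor records the signs of the pivots.
Each real zero of a leading principal minor then forces a half-turn or a
reversal, so we make all these zeros real and distinct.

\begin{theorem}[Exact extremal length]\label{thm:main}
For all $m,n$, all $1\le r\le q$, and every norm $\ui{\cdot}$,
\[
 \sup_{\substack{G,\Theta\in\R^{m\times n}\\ \rank\Theta=r}}
 \Var\big(\msign(G+\lambda\Theta)\big)=L .
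\]
If $m=n$, the supremum is unchanged when $G$ is restricted to be symmetric
tridiagonal and $\Theta$ to be nonnegative diagonal.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:poly} and \eqref{eq:count} give the upper bound. For the
lower bound, transposition and padding with zero rows reduce us to $n=q$
and $m\in\{q,q+1\}$.

\emph{Choosing the minors.}
Let $T(\lambda)$ be symmetric tridiagonal of order $q+1$, with ones next to
the diagonal. Its diagonal entries are $T_{kk}=a_k+\lambda$ for $k\le r$ and
$T_{kk}=a_k$ for $k>r$, with real $a_k$ and $a_{q+1}=0$. Its leading
principal minors satisfy
\[
 \Delta_k=T_{kk}\Delta_{k-1}-\Delta_{k-2},\qquad
 \Delta_0=1,\quad\Delta_{-1}=0 .
\]
Choose $a_1,\ldots,a_q$ successively so that $\deg\Delta_k=\min(k,r)$ and no
two of $\Delta_1,\ldots,\Delta_q$ have a common zero. The degree condition
excludes at most one value of $a_k$. Each zero of an earlier minor also
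excludes at most one value, because $\Delta_{k-1}$ and $\Delta_{k-2}$ do not
both vanish there. Such a choice is therefore possible.

The pivots $R_k=\Delta_k/\Delta_{k-1}$ obey $R_1=a_1+\lambda$ and
$R_k=T_{kk}-1/R_{k-1}$. By induction, each is a real rational function that
maps the open upper half-plane into itself. Its zeros are consequently real
and simple. Hence $\Delta_k$ has $\min(k,r)$ simple real zeros.

\emph{Grading the line.}
Put $D=\diag(1,\varepsilon,\ldots,\varepsilon^q)$, and let
$A_\varepsilon(\lambda)$ be the leading $m\times q$ block of $DT(\lambda)D$.
This is a line with a nonnegative diagonal normal of rank $r$. Write
$\Phi_\varepsilon=\msign A_\varepsilon$, and fix a real $\lambda$ at which
none of $\Delta_1,\ldots,\Delta_q$ vanishes.

As $\varepsilon\downarrow0$, the leading entry of
$\varepsilon^{-k(k-1)}\wedge^kA_\varepsilon$ equals $\Delta_k$, and all its
other entries tend to zero. We also have
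$\ip{\wedge^k\Phi_\varepsilon}{\wedge^kA_\varepsilon}
=\nn{\wedge^kA_\varepsilon}$. Thus the leading minor of order $k$ of
$\Phi_\varepsilon$ tends to $\sign\Delta_k$. In any limit point of
$\Phi_\varepsilon$, each leading square block is a contraction of
determinant $\pm1$, and so is orthogonal. It follows that
\begin{equation}\label{eq:pivots}
 \Phi_\varepsilon(\lambda)e_k\longrightarrow\sign(R_k(\lambda))\,e_k
 \qquad(1\le k\le q).
\end{equation}

Surround the zeros of $\Delta_1,\ldots,\Delta_q$ by disjoint compact
intervals, one for each zero. Let $J$ be the interval around a zero of
$\Delta_k$. By \eqref{eq:pivots}, the values of $\Phi_\varepsilon e_k$ at
the two ends of $J$ tend to opposite unit vectors.

\emph{Half-turns.}
Suppose $k<q$. Since $\Delta_q\ne0$ on $J$, the matrix $\Phi_\varepsilon$ is
smooth there and has orthonormal columns. With
$\Pi=\Phi_\varepsilon\Phi_\varepsilon^T$ and the skew-symmetric matrix
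$\Omega=\Phi_\varepsilon^T\Phi_\varepsilon'$, we have
$\Phi_\varepsilon'=\Phi_\varepsilon\Omega+\Pi'\Phi_\varepsilon$.
If $m=q$, then $\Pi'=0$. If $m=q+1$, then $\ker\Pi$ is spanned by
\[
 \begin{pmatrix}-\varepsilon^qD_q^{-1}T_q(\lambda)^{-1}e_q\\1\end{pmatrix},
\]
where $D_q,T_q$ are the leading $q\times q$ blocks. As
$\varepsilon^qD_q^{-1}=O(\varepsilon)$, we get $\Pi'=O(\varepsilon)$
uniformly on $J$. The two largest singular values of $\Omega$ coincide, so
\[
 \ui{\Phi_\varepsilon'}\ge\ui\Omega\ge\nu\no\Omega
 \ge\nu\|\Phi_\varepsilon'e_k\|-O(\varepsilon).
\]
The curve $\Phi_\varepsilon e_k$ joins nearly antipodal points of the
Euclidean unit sphere. Thus $\Var_J\Phi_\varepsilon\ge\pi\nu-o(1)$.

\emph{Reversals.}
Suppose $k=q$. The endpoint values already give
$\Var_J\Phi_\varepsilon\ge2-o(1)$. If $m=q+1$, the last $q$ rows of
$A_\varepsilon$ form a nonsingular triangular matrix for every $\lambda$.
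Then $\Phi_\varepsilon e_q$ is a smooth curve on the unit sphere, and
$\Var_J\Phi_\varepsilon\ge\pi-o(1)$.

Adding the contributions of all intervals and using \eqref{eq:count}, we
obtain $\Var\Phi_\varepsilon\ge L-o(1)$.
\end{proof}

For a symmetric matrix, $\msign$ is the matrix sign function. The theorem
therefore also gives the sharp length of the sign function along real
symmetric pencils.

\begin{corollary}[Higher degree]
Over all real $m\times n$ matrix polynomials $A$ of degree at most $d\ge1$,
the supremum of $\Var(\msign A)$ is
$d\big(\frac{\pi\nu}2q(q-1)+cq\big)$.
\end{corollary}
\begin{proof}
Use $d_k=dk$ in Theorem~\ref{thm:poly}. For the lower bound, take $r=q$ in
the preceding construction and substitute for $\lambda$ a large multiple of
the Chebyshev polynomial of degree $d$. It traverses every interval $J$
exactly $d$ times.
\end{proof}

\section{The length of smoothed paths}\label{sec:smooth}
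Let $f:[0,\infty)\to[0,1]$ be continuous and nondecreasing, with $f(0)=0$
and $f(\infty)=1$. For $\delta>0$, the smoothed direction $Z_\delta^f(X)$
replaces each singular value $\sigma$ of $X$ by $f(\sigma/\delta)$. This
covers all admissible profiles of~\cite{wzx}, including Huber smoothing,
$f(x)=\min(x,1)$. We write $Z_\delta(X)=X(X^TX+\delta^2I)^{-1/2}$ for
pseudo-Huber smoothing. We give one bound that is independent of the scale
and one that is independent of the dimension.

\subsection{A bound for every smoothing scale}
\begin{theorem}[Smoothed extremal length]\label{thm:smooth}
For every $\delta>0$ and every such $f$,
\[
 L\le\sup_{\substack{G,\Theta\in\R^{m\times n}\\ \rank\Theta=r}}
 \Var Z_\delta^f(G+\lambda\Theta)\le2L .
\]
For pseudo-Huber smoothing the supremum is at most $L+(\pi-c)r$.
In particular, it equals $L$ when $m\ne n$.
\end{theorem}
\begin{proof}
Write $A=G+\lambda\Theta$ and assume $m\ge n=q$. As
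$\varepsilon\downarrow0$, we have $Z_\delta^f(A/\varepsilon)\to\msign A$
pointwise. Lower semicontinuity and Theorem~\ref{thm:main} give the lower
bound.

The matrix $Z_\delta(A)$ is the upper block of the polar factor of
$\binom{A}{\delta I}$. This is a nonsquare line with $q$ columns and a normal
of rank $r$. Theorem~\ref{thm:main} gives the pseudo-Huber bound.

For general $f$, write $Z_\delta^f(A)=\Phi F$ with $F=f(|A|/\delta)$.
Both factors are contractions, so $\Var(\Phi F)\le L+\Var F$. Since $df$ is
a probability measure without atoms,
\[
 F=\frac12\int_0^\infty\big(I+\msign(A^TA-\delta^2\tau^2I)\big)\,df(\tau).
\]
The polynomial $A^TA-\delta^2\tau^2I$ factors as
$\binom{A}{-\delta\tau I}^T\binom{A}{\delta\tau I}$. By the Cauchy--Binet
formula, its $k\times k$ minors have degree at most $2\min(k,r)$.
Theorem~\ref{thm:poly} bounds the variation of its polar factor by $2L$.
Hence $\Var F\le L$.
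\end{proof}

\subsection{A bound for every dimension}\label{sec:log}
The lines in Section~\ref{sec:sharp} have singular values on $q$ widely
separated scales. Once the matrices are normalized, smoothing leaves only a
logarithmic range of scales in which such motion can occur.

\begin{proposition}[Logarithmic length]\label{prop:log}
Use the nuclear norm. Let $\Lambda_r(\delta)$ be the supremum of
$\Var_JZ_\delta(G+\lambda\Theta)$ over all matrix sizes, all lines with
$\rank\Theta=r$, and all intervals $J$ on which $\no{G+\lambda\Theta}\le1$.
Then
\[
 \Lambda_r(\delta)\le2r\big(1+\log(2/\delta)\big)\quad(0<\delta\le1),
 \qquad
 \lim_{\delta\downarrow0}\frac{\Lambda_r(\delta)}{\log(1/\delta)}=2r .
\]
\end{proposition}
\begin{proof}
For $s>0$, the matrix $X_s=sA(A^TA+s^2I)^{-1}$ is an off-diagonal block of
the orthogonal projector $\Pi_s$ onto the range of $\binom{A}{sI}$. An
off-diagonal block of a symmetric matrix has at most half its nuclear norm.
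Lemma~\ref{lem:velocity}, applied to this stacked line, therefore gives
\[
 \nn{X_s'}\le\tfrac12\nn{\Pi_s'}=\nn{N_L}\le\nn\Theta/s .
\]
The normalization implies $|J|\,\nn\Theta\le2r$. Together with
\eqref{eq:drift}, this yields $\Var_JX_s\le\min(\pi r,2r/s)$.
A scalar calculation on the singular values shows that
\[
 Z_\delta(A)=\frac2\pi\int_\delta^\infty
             \frac{X_s\,ds}{\sqrt{s^2-\delta^2}} .
\]
Splitting the integral at $s=1$, we obtain
\[
 \Var_JZ_\delta(A)\le2r\operatorname{arccosh}\frac1\delta
 +\frac{4r}\pi\int_1^\infty\frac{ds}{s\sqrt{s^2-1}}
 \le2r\log\frac2\delta+2r .
\]
Appendix~\ref{app:log} proves the matching asymptotic lower bound.
\end{proof}

\section{Application to the constrained direction}\label{sec:app}
We return to the direction problem and let the level of its constraint vary:
\begin{equation}\label{eq:level}
 \max\{\ip GX:\ \no X\le1,\ \ip\Theta X=b\}.
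\end{equation}
Put $\phi(\lambda)=\nn{G+\lambda\Theta}$ and
$\mathcal I=\bigcup_\lambda\partial\phi(\lambda)$. This interval contains
every $b$ with $|b|<\nn\Theta$. For $b\in\mathcal I$, let $\bar\Phi(b)$ be
the maximizer of \eqref{eq:level} with least Frobenius norm. At $b=0$ it is
the direction called the center in~\cite{wzx}. At levels that $h$ skips, it
requires a null-space completion of the polar factor. These completions do
not increase the worst-case length.

\begin{theorem}[Variation of the optimal direction]\label{thm:center}
Over all real $m\times n$ lines with $\rank\Theta=r$, the supremum of
$\Var_{\mathcal I}\bar\Phi$ is $L$. For every such line and all
$\eta,\varepsilon>0$, there is a set of levels of Lebesgue measure at most
$2L\eta/\varepsilon$ outside which, for $b\in\mathcal I$ and all $\lambda$,
\begin{equation}\label{eq:residual}
 |h(\lambda)-b|\le\eta\quad\Longrightarrow\quad
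 \ui{\Phi(\lambda)-\bar\Phi(b)}\le\varepsilon .
\end{equation}
\end{theorem}
\begin{proof}
Fix $t\in\R$, take null-space bases $U_0,V_0$ for $A(t)=G+t\Theta$, and put
$C=U_0^T\Theta V_0$. By \eqref{eq:subgrad},
$\partial\phi(t)=[h(t)-\nn C,\,h(t)+\nn C]$. A feasible $X$ in
\eqref{eq:level} satisfies $\ip GX=\ip{A(t)}X-tb\le\phi(t)-tb$. For
$b\in\partial\phi(t)$, the maximizers are therefore exactly
\[
 \Phi(t)+U_0WV_0^T,\qquad \no W\le1,\quad\ip CW=b-h(t),
\]
as in~\cite[Proposition~2.1]{wzx} for $b=0$.

Let $C=\sum_{i=1}^{l}c_iu_iv_i^T$ be a compact singular value decomposition,
and set
\[
 W_\mu=\sum_{i=1}^{l}\max\{-1,\min\{1,\mu c_i\}\}\,u_iv_i^T
 \qquad(\mu\in\R).
\]
This is the Frobenius projection of $\mu C$ onto the contractions. It
minimizes $\frac12\nf W^2-\mu\ip CW$ on that set, so it has least norm among
the contractions with the same value of $\ip CW$. As $\mu$ increases, this
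value runs monotonically through $[-\nn C,\nn C]$. Hence $\bar\Phi$ traces
the arc $\Phi(t)+U_0W_\mu V_0^T$ as $b$ runs through $\partial\phi(t)$.
Along it, $W_\mu$ moves from $-\msign C$ to $\msign C$, with length at most
$2l$. Taking $\mu=0$ gives $\Phi=\bar\Phi\circ h$. Since $h$ is monotone,
$\Var\bar\Phi\ge\Var\Phi$, and Theorem~\ref{thm:main} gives the lower bound.

Increasing levels correspond to nondecreasing multipliers. Thus
$\Var\bar\Phi$ is at most the length of the path obtained from $\Phi$ by
replacing each value $\Phi(t)$ by its arc. At a regular point, $\phi$ is
differentiable, so $C=0$ and the arc is a point. At an exceptional point,
$\ip\Theta{\Phi(t\pm)}$ are the one-sided derivatives of $\phi$. The matrices
of Lemma~\ref{lem:jumps} consequently satisfy $\ip C{W_\pm}=\pm\nn C$.
By \eqref{eq:subgrad} applied to $C$, each $W_\pm\mp\msign C$ is a partial
isometry of rank $j(t)-l$. The two jumps and the arc between them contribute
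at most
\[
 (j(t)-l)+2l+(j(t)-l)=2j(t).
\]
It follows that $\Var\bar\Phi\le\ell(A)\le L$.

Finally, let $V(x)$ be the variation of $\bar\Phi$ on
$\mathcal I\cap(-\infty,x]$. It is nondecreasing with values in $[0,L]$.
If $|h(\lambda)-b|\le\eta$, the identity $\Phi=\bar\Phi\circ h$ bounds the
error in \eqref{eq:residual} by $V(b+\eta)-V(b-\eta)$. The integral of this
function over $b\in\R$ is at most $2L\eta$. Markov's inequality completes
the proof.
\end{proof}
A residual test thus controls the direction at most levels, with no
condition number in the estimate. A prescribed level such as $b=0$ may lie
in the excluded set, and then a local analysis such as that of~\cite{wzx} is
needed.

\section{Concluding remarks}
The length of the polar path is controlled by the degrees of the minors of
the line, and every unit of degree can be used. A normal of rank $r$
reduces the worst case from order $q^2$ to order $qr$. Even a rank-one
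normal leaves linear growth in the dimension.

Theorem~\ref{thm:smooth} determines the Huber constant only within a factor
of two, and the square pseudo-Huber constant within $(\pi-2)r$. We have also
used real entries in \eqref{eq:speed}, \eqref{eq:minors}, and
\eqref{eq:ptop}. We leave the exact constants for these smoothings, and for
complex data, open.

\appendix
\section{The logarithmic lower bound}\label{app:log}
We complete the proof of Proposition~\ref{prop:log}. Direct sums give
$\Lambda_r\ge r\Lambda_1$, so it suffices to treat $r=1$.

Let $\mathsf J$ be the tridiagonal operator on $\ell^2(\mathbb N)$ with zero
diagonal and ones next to it. For $0<\eta\le\frac14$ and
$|\lambda|\le\frac12$, put $H_\lambda=\eta\mathsf J+\lambda e_1e_1^T$.
Then $\no{H_\lambda}\le1$. Its leading $N\times N$ blocks $H_{\lambda,N}$
form admissible lines, and they converge strongly to $H_\lambda$ after
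padding with zeros. On symmetric matrices, $Z_\delta$ is the function
$f_\delta(x)=x/\sqrt{x^2+\delta^2}$, which is holomorphic near $[-1,1]$.
For a contour surrounding this interval closely enough,
\begin{equation}\label{eq:contour}
 \partial_\lambda f_\delta(H_\lambda)=\frac1{2\pi\ii}\oint f_\delta(z)\,
 (z-H_\lambda)^{-1}e_1e_1^T(z-H_\lambda)^{-1}\,dz ,
\end{equation}
and likewise for $H_{\lambda,N}$. The vectors $(z-H_{\lambda,N})^{-1}e_1$
converge in norm and are uniformly bounded on the contour. The derivatives
therefore converge in nuclear norm, and Fatou's lemma gives
\begin{equation}\label{eq:infinite}
 \Lambda_1(\delta)\ge\int_{-1/2}^{1/2}
 \nn{\partial_\lambda f_\delta(H_\lambda)}\,d\lambda .
\end{equation}

The vector $e_1$ is cyclic. The functions
$m_\lambda(z)=e_1^T(H_\lambda-z)^{-1}e_1$ satisfy
$m_\lambda=m_0/(1+\lambda m_0)$ and $m_0=-1/(z+\eta^2m_0)$. Hence
$m_0(x+\ii0)=(-x+\ii\sqrt{4\eta^2-x^2})/(2\eta^2)$ for $|x|<2\eta$. On this
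interval, the spectral measure of $e_1$ is absolutely continuous with
density
\[
 w_\lambda(x)=\frac{\sqrt{4\eta^2-x^2}}{2\pi(\eta^2-\lambda x+\lambda^2)} .
\]
By \eqref{eq:contour}, the compression of
$\partial_\lambda f_\delta(H_\lambda)$ to the spectral subspace of
$(-\eta,\eta)$ is unitarily equivalent to the operator on $L^2(-\eta,\eta)$
with smooth kernel
\[
 \sqrt{w_\lambda(x)}\;\frac{f_\delta(x)-f_\delta(y)}{x-y}\;
 \sqrt{w_\lambda(y)} .
\]
Take the trace of its product with the reflection $x\mapsto-x$. Since
$f_\delta$ is odd, this gives, for each fixed $\lambda$ as
$\delta\downarrow0$,
\[
 \nn{\partial_\lambda f_\delta(H_\lambda)}
 \ge\int_{-\eta}^{\eta}
 \frac{\sqrt{w_\lambda(x)w_\lambda(-x)}}{\sqrt{x^2+\delta^2}}\,dx
 =\big(2w_\lambda(0)+o(1)\big)\log\frac1\delta .
\]
Another application of Fatou's lemma in \eqref{eq:infinite} yields
\[
 \liminf_{\delta\downarrow0}\frac{\Lambda_1(\delta)}{\log(1/\delta)}
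 \ge\int_{-1/2}^{1/2}\frac{2\eta\,d\lambda}{\pi(\eta^2+\lambda^2)}
 =\frac4\pi\arctan\frac1{2\eta}.
\]
The right side tends to $2$ as $\eta\downarrow0$. \qed

\end{document}
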